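# Coverage at Exponential Cost: Limits of Knowledge Discovery under Gradient Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

If a self-improving system eventually finds every valid artifact, how long does it take to find $D$ of them? In the NOVA framework of Avestimehr, Duffy and Médard, anchored retraining costs $\Theta(D^\alpha)$ when the valid base distribution has a Zipf tail of exponent $\alpha>1$. We show that no polynomial law survives removal of the anchor for a standard retraining rule: tabular softmax REINFORCE with a constant learning rate, no baseline, and a verifier without false positives.

This loop satisfies all of NOVA's coverage conditions and almost surely discovers every valid artifact. Nevertheless, for every $\alpha>1$, learning rate and batch size, the time $T_D$ of the $D$-th discovery is almost surely at least $e^{cD}$ for large $D$. When the valid probabilities are asymptotic to a power law, we determine $\log T_D$ up to a factor $1+o(1)$, whatever the distribution of invalid candidates. If the invalid tail is lighter than the valid tail, then $T_D=e^{(\chi+o(1))D}$ for an explicit $\chi=\chi(\alpha,\eta)$, where $\eta$ is the learning rate.

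The gradient is also a critical point. Multiplying its normalization term by any $\theta\in[0,1)$ leaves only finitely many discoveries. Any $\theta>1$ gives coverage at linear cost, provided the invalid tail is no heavier than the valid tail.

## 1 Introduction

Is a discovery loop that escapes lock-in thereby efficient? Avestimehr, Duffy and Médard [1] describe two behaviors of recursive retraining. Without an anchor, a lasting score advantage can remove a valid artifact from the search forever. With a KL anchor and bounded scores, every artifact stays exposed, and a Zipf base distribution yields $D$ expected discoveries at cost $\Theta(D^\alpha)$.

A standard way to retrain on verified outputs falls under neither description. One gradient step on the log-likelihood of the accepted candidates uses no anchor. It also gives no lasting advantage to any artifact: when all candidates are valid, its expectation is zero. On finite domains this rule is known to try every candidate infinitely often [5]. One might therefore hope that the polynomial cost law extends to it, with the anchor being only a convenient way to guarantee exposure. We show that sampling noise alone makes its cost exponential, and we compute the exponent.

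### 1.1 Overview and Contributions

We work on a countable candidate space with one logit per candidate. A parameter $\theta$ multiplies the normalization term of the gradient, so that $\theta=1$ is REINFORCE. The table assumes a valid Zipf tail, an invalid tail that is no heavier, and no false positives. Its first row concerns expected counts, and the other rows hold almost surely.

| Retraining | Every valid artifact found | Cost of $D$ discoveries |
|---|---|---|
| Anchored [1] | yes | $\Theta(D^\alpha)$ |
| Unanchored, $\theta<1$ | no | infinite for large $D$ |
| Unanchored, $\theta=1$ | yes | $e^{\Theta(D)}$ |
| Unanchored, $\theta>1$ | yes | $\Theta(D)$ |

**An exponential lower bound.** Theorem 2 uses the same tail hypothesis as the anchored cost law. Its lower bound places no restriction on the invalid candidates and applies even when there are none.

**An exact cost law.** Under an exact power-law tail, Theorem 3 writes $\log T_D$ asymptotically as a term linear in $D$ plus an explicit sum over invalid candidates. A heavier invalid Zipf tail makes the cost superexponential, although the verifier rejects every invalid candidate.

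**A sharp feedback transition.** Theorem 1 and Proposition 5 show that the gradient lies exactly on the boundary between lock-in and linear cost.

### 1.2 Related Work

**Discovery and occupancy.** Independent sampling from a Zipf law reveals $\Theta(T^{1/\alpha})$ distinct items [2]. NOVA transfers this rate to generators that stay within constant factors of a base distribution. Our generator leaves every such range.

**Stochastic gradient bandits.** With batch size one, our update is the gradient bandit algorithm [3] with binary rewards. For finitely many arms, Mei et al. [4] prove convergence for every constant learning rate when the mean rewards are distinct. Robertson et al. [5] allow ties and show that every arm is sampled infinitely often. Theorem 1(ii) is a countable-domain counterpart of that exploration result.

Lattimore [6] analyzes a finite-arm diffusion approximation in which noise can select a winner among nearly tied arms. He combines conservation of the logit sum with a lower bound on each logit to bound the largest logit, and Lemma 6 uses the same idea. These works study convergence and regret. We know of no earlier result giving the growth rate of the number of distinct rewarded arms on an infinite domain.

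**Diversity under reinforcement learning.** Yue et al. [7] observe that training on verifiable rewards can narrow what a language model finds by repeated sampling. Sinha et al. [8] explain mode collapse through the expected gradient. Our lower bound holds even when that gradient vanishes identically.

**Urns and self-similar processes.** Our time change follows the continuous-time embedding of urns [9] and the Lamperti transformation [10]. Our test function comes from a moment recursion of the kind used for exponential functionals of Lévy processes [11], solved by a gamma-type product [12]. The main difficulty is that the logits do not become independent after the time change, because their sum is conserved. This dependence is what produces the exponential cost.

## 2 Problem Formalization: Gradient Retraining in NOVA

Let $\mathcal X$ be countable, let $\mathcal K\subseteq\mathcal X$ be the nonempty set of valid artifacts, and put $\mathcal I=\mathcal X\setminus\mathcal K$. Fix a distribution $B$ with full support, a batch size $N\ge1$, an acceptance probability $r\in(0,1]$, a learning rate $\eta>0$, and $\theta\ge0$. Start from $Q_0=B$ and the empty archive $\mathcal K_0^+$.

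**The loop.** Iteration $t$ has four steps.

1. **Generate:** Draw $N$ independent candidates from $Q_t$.
2. **Verify:** Accept each valid occurrence independently with probability $r$, and reject every invalid one. Let $n_t(x)$ count the accepted occurrences of $x$, and let $\bar n_t=\sum_x n_t(x)$.
3. **Accumulate:** Set $\mathcal K_{t+1}^+=\mathcal K_t^+\cup\{x:n_t(x)>0\}$.
4. **Retrain:** Set
$$Q_{t+1}(x)\propto Q_t(x)e^{\eta s_t(x)},\qquad s_t(x)=n_t(x)-\theta\,\bar n_tQ_t(x).\tag{1}$$

**Interpretation.** Equation (1) is NOVA's canonical update with anchor strength $\lambda=0$. Its score depends on the batch, as the revised version of [1] explicitly permits, and has oscillation at most $(1+\theta)N$. For $\theta=1$, the score is the gradient of $\sum_xn_t(x)\log Q(x)$ with respect to the softmax logits. We call this case *gradient retraining*. Averaging over the batch instead of summing replaces $\eta$ by $\eta/N$.

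**Key quantities.** Write $D_T=|\mathcal K_T^+|$ and $T_D=\inf\{T:D_T\ge D\}$. The generation cost of $D$ discoveries is $c_{\rm gen}NT_D$, where $c_{\rm gen}$ is the cost per candidate. For $\mathcal S\subseteq\mathcal X$, define
$$\Phi_{\mathcal S}(y)=\sum_{x\in\mathcal S}\log(1+yB(x))\le y .$$
If the ranked masses in $\mathcal S$ are of order $j^{-\alpha}$, then $\Phi_{\mathcal S}(y)=\Theta(y^{1/\alpha})$ as $y\to\infty$.

## 3 Coverage and Lock-In

We first determine when the loop keeps exploring. No tail assumption is needed.

**Theorem 1 (Coverage Threshold).**

(i) *If $\theta<1$, then almost surely only finitely many artifacts are ever discovered.*

(ii) *If $\theta\ge1$, then $\sum_tQ_t(k)=\infty$ for every $k\in\mathcal K$ on every sample path. Almost surely, every valid artifact is discovered.*

Appendix A contains the proof.

**Remark 1 (Relation to the coverage conditions).** Part (ii) gives the persistent-exposure condition C2 of [1]. Conditions C1, C3 and C4 hold by construction. Gradient retraining therefore has none of NOVA's four failure modes.

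## 4 Discovery Rate and Cost Scaling

We now ask how long coverage takes under the hypothesis of the anchored cost law.

**Assumption 1 (Valid Zipf Tail).** The set $\mathcal K=\{k_1,k_2,\dots\}$ is infinite and $B(k_j)\asymp j^{-\alpha}$ for some $\alpha>1$. We write $a=1/\alpha$.

### 4.1 Exponential Cost of Gradient Retraining

**Theorem 2 (Exponential Lower Bound).** *Let $\theta=1$ and let Assumption 1 hold. There is a deterministic $c>0$ such that, almost surely,*
$$T_D\ge e^{cD}\quad\text{for all sufficiently large }D .$$
*If also $\Phi_{\mathcal I}(y)=O(y^a)$, then almost surely $T_D\le e^{CD}$ for all large $D$, with $C$ deterministic.*

To state the exact law, let
$$\varphi(s)=\int_0^\eta(\eta-x)e^{sx}\,dx=\frac{e^{\eta s}-1-\eta s}{s^2},\qquad 
\mu(s)=\lim_{n\to\infty}\varphi(-n)^s\prod_{j=1}^n\frac{\varphi(s-j)}{\varphi(-j)} .$$
The proof of Lemma 8 shows that this limit is finite and positive. Define
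$$g=\frac{\Gamma(1-a)\,\Gamma(a+1/\eta)}{\Gamma(1/\eta)},\qquad \chi=\frac{\Gamma(a)\,\mu(a)}{\eta^{a}g}.$$

**Theorem 3 (Exact Discovery-Cost Law).** *Let $\theta=1$ and suppose that $B(k_j)\sim bj^{-\alpha}$ with $b>0$ and $\alpha>1$. For any distribution of the remaining mass on $\mathcal I$, almost surely,*
$$\log T_D\;\sim\;\chi D+\sum_{x\in\mathcal I}\log\Big(1+\frac{B(x)}{b}\Big(\frac Dg\Big)^{\alpha}\Big)\qquad(D\to\infty).$$

Both theorems are proved in Appendix D. Estimating the sum gives the following cases.

**Corollary 4 (Effect of Invalid Candidates).** *In the setting of Theorem 3, the following hold almost surely.*

(i) *If $\Phi_{\mathcal I}(y)=o(y^a)$, in particular if $\mathcal I$ is finite, then $D_T\sim\chi^{-1}\log T$.*

(ii) *If the ranked invalid masses are of order $j^{-\alpha'}$ with $1<\alpha'<\alpha$, then $\log T_D=\Theta(D^{\alpha/\alpha'})$.*

**Remark 2 (Informal mechanism).** Reaching rank $D$ requires the weights of most easier artifacts to fall to roughly the base weight at that rank. Their logits lose about $\sum_{j\le D}\alpha\log(D/j)\asymp D$ in total. A gradient step preserves the sum of the logits, so this amount must be gained elsewhere. Sampling noise concentrates the gain on one artifact, whose weight becomes $e^{\Theta(D)}$. Almost every draw then repeats it. Logit mass removed from invalid candidates adds to the same gain.

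**Remark 3 (Role of the learning rate).** The constant $\chi$ depends only on $\alpha$ and $\eta$. Appendix B represents $\mu(s)$ as $\mathbb EZ^s$, with $\mu(1)=\varphi(0)$ and $\mu(-1)=1/\varphi(-1)$. Monotonicity of power means gives $(\eta-1+e^{-\eta})^a\le\mu(a)\le(\eta^2/2)^a$, and hence
$$\chi\sim\frac{\Gamma(a)}{\Gamma(1-a)}\Big(\frac{\eta^2}{2}\Big)^{a}\qquad(\eta\to0).$$
A smaller constant step lowers the exponent but leaves the cost exponential.

**Remark 4 (Limits on extending the anchored law).** Adding any fixed anchor $\lambda>0$ to the same scores gives $\mathbb ED_T=\Theta(T^{1/\alpha})$ by [1]. Theorem 2 shows that bounded scores and C1–C4 cannot replace the anchor in a polynomial guarantee on discovery time, even when $\mathcal X=\mathcal K$ and $r=1$. The general rate theorem of [1] is unaffected, since it assumes a Zipf tail for the cumulative exposure itself.

### 4.2 Linear Cost above the Threshold

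**Proposition 5 (Supercritical Retraining).** *Let $\theta>1$, let Assumption 1 hold, and suppose that $\Phi_{\mathcal I}(y)=O(y^a)$. Then $T_D=\Theta(D)$ almost surely.*

The proof is in Appendix A. This order is optimal because $T_D\ge D/N$. The rule uses neither the archive nor the value of $\alpha$.

## 5 Conclusions, Limitations, and Future Directions

Gradient retraining has complete coverage and, on a Zipf domain, at least exponential discovery cost. For this algorithm, NOVA's anchor is unnecessary for exposure, but it changes the cost from exponential to polynomial.

**Limitations.** The model is tabular, so an update does not generalize between artifacts. The learning rate and batch size are fixed, and we do not treat reward baselines, group-relative advantages or false positives. The results are almost-sure asymptotics. They do not bound the time at which the exponential regime begins.

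**Open problems.** (1) What is the best discovery cost attainable by gradient retraining with a decreasing learning rate? (2) Which parameterizations with shared features retain the exponential lower bound?

## References

[1] S. Avestimehr, K. Duffy, M. Médard. NOVA: Fundamental limits of knowledge discovery through AI. arXiv:2605.15219, 2026. Revised as *NOVA: Fundamental limits and dynamics of recursive AI-driven knowledge discovery*.

[2] S. Karlin. Central limit theorems for certain infinite urn schemes. *J. Math. Mech.* 17, 1967.

[3] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8, 1992.

[4] J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári, D. Schuurmans. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.

[5] S. Robertson, T. Chu, B. Dai, D. Schuurmans, C. Szepesvári, J. Mei. REINFORCE converges to optimal policies with any learning rate. *NeurIPS*, 2025.

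[6] T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.

[7] Y. Yue et al. Does reinforcement learning really incentivize reasoning capacity in LLMs beyond the base model? *NeurIPS*, 2025.

[8] A. Sinha, S. Elango, D. Liu. Expected return causes outcome-level mode collapse in reinforcement learning and how to fix it with inverse probability scaling. arXiv:2601.21669, 2026.

[9] K. B. Athreya, S. Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.* 39, 1968.

[10] J. Lamperti. Semi-stable Markov processes I. *Z. Wahrsch. Verw. Gebiete* 22, 1972.

[11] J. Bertoin, M. Yor. Exponential functionals of Lévy processes. *Probab. Surveys* 2, 2005.

[12] R. Webster. Log-convex solutions to the functional equation $f(x+1)=g(x)f(x)$: $\Gamma$-type functions. *J. Math. Anal. Appl.* 209, 1997.

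[13] D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Ann. Probab.* 1, 1973.

[14] D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

[15] N. H. Bingham, C. M. Goldie, J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

## A The Discovery Clock and Coverage Proofs

Write $\mathbb E_t$ for expectation given the history $\mathcal F_t$ before batch $t$. The symbol $\partial$ denotes a one-step increment, as in $\partial D_t=D_{t+1}-D_t$. The compensator of a process is the sum of its conditional expected increments. The positive constants $c,C$ are deterministic, may depend on the model parameters, and may change between lines.

We use two standard martingale facts.

**(L)** For uniformly bounded, nonnegative, $\mathcal F_{t+1}$-measurable $\xi_t$, the sums $\sum\xi_t$ and $\sum\mathbb E_t\xi_t$ are almost surely finite together. When they diverge, their partial sums are asymptotically equal [13].

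**(F)** Let $M^{(j)}$, $j\ge2$, be martingales starting at zero whose increments have a common bound. Write $\langle\cdot\rangle$ for predictable quadratic variation. Almost surely, for all large $j$ and all $t$,
$$|M^{(j)}_t|\le j^{-a/2}\langle M^{(j)}\rangle_t+2j^{a/2}\log j .$$
Indeed, $\exp(\pm\epsilon M-\epsilon^2\langle M\rangle)$ is a supermartingale for small $\epsilon$ [14]. Take $\epsilon=j^{-a/2}$ and apply the maximal inequality and Borel–Cantelli.

Assumption 1 has the following elementary consequences. The function $\nu(y)=\#\{k\in\mathcal K:B(k)\ge1/y\}$ is at least $cy^a$ for large $y$. For all $y>0$,
$$\nu(y)\le Cy^a,\qquad\Phi_{\mathcal K}(y)\le Cy^a,\qquad\sum_{k\in\mathcal K:\,B(k)<1/y}B(k)\le Cy^{a-1}.$$

Define logit displacements and weights by
$$z_t=\eta\sum_{i<t}s_i,\qquad w_t(x)=B(x)e^{z_t(x)},\qquad W_t=\sum_xw_t(x),$$
so that $Q_t=w_t/W_t$. Define two clocks by
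$$\Delta_t=\frac{rN}{W_t},\qquad u_t=\sum_{i<t}\Delta_i,\qquad\tilde u_t=\sum_{i<t}\frac{\bar n_i}{W_i}\le\frac{u_t}r .$$
For valid $k$ we have $\mathbb E_tn_t(k)=w_t(k)\Delta_t$. Every $x\notin\mathcal K_t^+$ has $w_t(x)\le B(x)$. The vector $z_t$ is absolutely summable, and
$$\sum_xz_t(x)=\eta(1-\theta)\sum_{i<t}\bar n_i.\tag{2}$$

**Lemma 6 (Bounds on Every Path).** *Let $\beta=e^{\eta\theta N}/r$.*

(a) *For all $x$, $\;1/w_t(x)\le1/B(x)+r\beta\tilde u_t\le 1/B(x)+\beta u_t$. Consequently,*
$$\sum_{x\in\mathcal S}z_t(x)^-\le\Phi_{\mathcal S}(\beta u_t),\qquad\sum_{i<t}rNQ_i(x)\ge\beta^{-1}\log(1+\beta u_tB(x)).$$

(b) *If $\theta\ge1$, then $\sum_xz_t(x)^+\le\Phi_{\mathcal X}(\beta u_t)$ and $rNT\le u_T\exp\Phi_{\mathcal X}(\beta u_T)$. In particular, $u_T\to\infty$ uniformly over paths.*

(c) *Under Assumption 1, $\sum_{k\in\mathcal K}w_t(k)\ge c(1+\tilde u_t)^{a-1}$. Hence $\Delta_t\le C(1+u_t)^{1-a}$.*

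*Proof.* Since $0\le\bar n_tQ_t(x)\le N$, convexity of the exponential gives
$$\frac1{w_{t+1}(x)}\le\frac{e^{\eta\theta\bar n_tQ_t(x)}}{w_t(x)}\le\frac1{w_t(x)}+e^{\eta\theta N}\frac{\bar n_t}{W_t}.$$
Summing gives the bound on $1/w_t$, and taking logarithms gives the bound on $z_t^-$. The exposure sum equals $\sum_{i<t}w_i(x)\Delta_i$, which is at least $\int_0^{u_t}(1/B(x)+\beta u)^{-1}du$.

For (b), equation (2) gives $\sum z_t^+\le\sum z_t^-$. Thus $W_t\le\exp\Phi_{\mathcal X}(\beta u_t)$. Now use $rNT=\sum_{t<T}W_t\Delta_t$.

For (c), take $y=y_0+\tilde u_t$ with $y_0$ a large constant. By (a), at least $\nu(y)\ge cy^a$ valid artifacts have weight at least $1/((1+r\beta)y)$. ∎

*Proof of Theorem 1.* Part (ii) follows from Lemma 6(a,b) and (L).

For (i), fix $k\in\mathcal K$ and let $L_t=\sum_{i<t}rNQ_i(k)$. On the event $u_t\to\infty$, Lemma 6(a) gives $L_t\to\infty$. By (L),
$$\sum_{i<t}n_i(k)\sim L_t,\qquad\sum_{i<t}\bar n_iQ_i(k)\le(1+o(1))L_t .$$
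Since $\theta<1$, eventually $z_t(k)\ge cL_t$. Then $\Delta_t=\partial L_t/w_t(k)\le e^{-cL_t}\partial L_t/B(k)$. This is summable because $\partial L_t\le N$, a contradiction. So $\sum_t\Delta_t<\infty$ almost surely. Since $\mathbb E_t\partial D_t\le\Delta_t$, fact (L) shows that $D_t$ stays bounded. ∎

From now on, $\theta\ge1$ and Assumption 1 holds. Put $\tau(R)=\max\{t:u_t\le R\}$. This is a bounded stopping time, by Lemma 6(b) and because $u_{t+1}$ is $\mathcal F_t$-measurable. We have $\tau(u_T)=T$. By Lemma 6(c), both $u_{\tau(R)}$ and $u_{\tau(R)+1}$ equal $R+O(R^{1-a})$.

**Lemma 7 (Discoveries in Clock Time).** *Almost surely, for all large $R$, we have $cR^a\le D_{\tau(R)}\le CR^a$, and every $k\in\mathcal K^+_{\tau(R)}$ has $B(k)\ge R^{-C}$.*

*Proof.* By monotonicity it suffices to treat integer $R$. Each count below increases by at most $N$ per step. Its predictable variation is therefore at most $N$ times its compensator.

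The number of discoveries with $B(k)<1/y$ made by time $\tau(R)$ has compensator at most $CRy^{a-1}$. Taking $y=R$ and using (F) and $\nu(R)\le CR^a$ proves the upper bound. Taking $y=R^{3/(1-a)}$ makes the expected number $O(R^{-2})$, so Borel–Cantelli proves the last claim.

For the lower bound, suppose $D_{\tau(R)}\le\nu(R)/2$. At each $t<\tau(R)$, at least $\nu(R)/2$ undiscovered valid artifacts have weight at least $1/((1+\beta)R)$. Considering only the first candidate of the batch gives $\mathbb E_t\partial D_t\ge cR^{a-1}\Delta_t$. The compensator of $D$ at $\tau(R)$ is then at least $cR^a$, and (F) gives $D_{\tau(R)}\ge cR^a$. ∎

*Proof of Proposition 5.* Every invalid $x$ satisfies $1/w_t(x)\ge1/B(x)+\eta\tilde u_t$, by $e^v\ge1+v$. Using $v/(1+v)\le\log(1+v)$, the total invalid weight is at most
$$\min\Big\{1,\frac{\Phi_{\mathcal I}(\eta\tilde u_t)}{\eta\tilde u_t}\Big\}\le C(1+\tilde u_t)^{a-1}.$$
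Lemma 6(c) now gives $Q_t(\mathcal K)\ge c$. By (L), eventually $\sum_{t<T}\bar n_t\ge cT$. Equation (2) and Lemmas 6(a) and 7 then give, for large $T$,
$$cT\le\sum_xz_T(x)^-\le\Phi_{\mathcal X}(\beta u_T)\le Cu_T^a\le CD_T .$$
Together with $D_T\le NT$, this proves the claim. ∎

## B A Test Function for Gradient Retraining

In the remaining appendices, $\theta=1$. Let $\omega(v)=\log(1+v)/v$. Since $\omega$ decreases and $v\omega(v)$ increases,
$$\omega(\ell v)\le\max(1,1/\ell)\,\omega(v)\qquad(\ell>0).\tag{3}$$

**Lemma 8 (Test Function).** *There is a positive random variable $Y$ with $\mathbb EY^s=\Gamma(1+s)^2\mu(s)$ for $s>-1$. The function $f(\zeta)=\mathbb E(\zeta+\log Y)^+$ is positive, increasing, convex and $C^2$. With $v=e^\zeta$, it satisfies:*

(a) $f(\zeta+\eta)-f(\zeta)-\eta f'(\zeta)=f(\zeta)/v$;

(b) *$f(\zeta)\le C\log(1+v)$ and $|f(\zeta)-\log(1+v)|\le C$;*

(c) *$0\le1-f'(\zeta)\le C\omega(v)$ and $f''(\zeta)\le C\omega(v)$, while $f''(\zeta)\ge c\,\omega(v)$ for large $v$.*

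*Proof.* Let $\xi_j$ be independent with densities $(\eta-x)e^{-jx}/\varphi(-j)$ on $[0,\eta]$. Put $Z_n=\varphi(-n)\exp(\xi_1+\dots+\xi_n)$. Then $\mu_n(s)=\mathbb EZ_n^s$ is the $n$-th term in the definition of $\mu(s)$.

As $x\to\infty$, we have $\varphi(-x)=(\eta/x)(1-1/(\eta x)+O(e^{-\eta x}))$. For each real $s$, it follows that
$$\frac{\mu_n(s)}{\mu_{n-1}(s)}=\Big(\frac{\varphi(-n)}{\varphi(1-n)}\Big)^s\frac{\varphi(s-n)}{\varphi(-n)}=1+O(n^{-2}).$$
Thus $\mu_n(s)$ has a finite positive limit. By the continuity theorem for moment generating functions, there is $Z>0$ with $\mathbb EZ^s=\mu(s)$ for all real $s$. Also $\mu_n(s+1)/\mu_n(s)=\varphi(s)\varphi(-n)/\varphi(s-n)$, so
$$\mu(s+1)=\varphi(s)\mu(s).\tag{4}$$
Take $Y=E_1E_2Z$, where $E_1,E_2$ are standard exponentials and the three factors are independent. Part (b) follows from $\mathbb E\max(1,Y)<\infty$ and $\mathbb E|\log Y|<\infty$.

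The density of $\log(E_1E_2)$ at $-\log v$ is $p(v)=(2/v)K_0(2/\sqrt v)$, where $K_0$ is the modified Bessel function. It is continuous, tends to zero as $v\to0$, and is asymptotic to $\omega(v)$ as $v\to\infty$. Hence $p\le C\omega$. We have $f'(\zeta)=\Pr(\log Y>-\zeta)$ and $f''(\zeta)=\mathbb Ep(vZ)$. The upper bound on $f''$ follows from (3), and the lower bound from Fatou's lemma. Integrating $f''$ over $[\zeta,\infty)$ bounds $1-f'$ for $v\ge1$. For $v<1$, use $1-f'\le1$.

The left side of (a) equals $\int_0^\eta(\eta-x)f''(\zeta+x)\,dx$. For $s>-1$, its integral against $e^{-s\zeta}d\zeta$ is $\varphi(s)\mathbb EY^s$. The same integral of the right side is $\mathbb EY^{s+1}/(s+1)^2$. These agree by (4). Both sides of (a) are continuous and nonnegative, so uniqueness of the Laplace transform proves (a). ∎

For an integer $y\ge1$ and $k\in\mathcal K$, abbreviate $v_k=yw_t(k)$, $\zeta_k=\log v_k$ and $q_k=Q_t(k)$. Define
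$$F_t=\sum_{k\in\mathcal K}f(\zeta_k),\qquad J_t=\sum_{k\in\mathcal K}z_t(k),\qquad G_t=F_t-J_t,\qquad H_t=\log(1+W_t).$$
We write $G^y$ when the scale matters. The invalid mass $U_t=Q_t(\mathcal I)$ is at most $1/W_t$. Since $\partial J_t=\eta\bar n_tU_t\in[0,\eta N]$, the process $J$ is nonnegative and nondecreasing.

Let $m$ be a valid artifact of largest weight at time $t$. Let $w_t^{(2)}$ be the largest weight among the other valid artifacts. Put
$$W_t'=W_t-w_t(m),\qquad\ell_t=\log(1+y)+\log(1+W_t'),\qquad\Psi_t=\sum_{k\in\mathcal K}\log(1+v_k).$$
Separating the archive from its complement gives
$$W_t'\le1+D_tw_t^{(2)},\qquad\Psi_t\le Cy^a+D_t\log(1+yW_t).\tag{5}$$

**Lemma 9 (One-Step Drift).** *There are $\mathcal F_t$-measurable $\Xi_t$ with $0\le\Xi_t\le\mathbb E_t\partial F_t$ such that, uniformly in $t$ and $y$:*

(a) $\Xi_t=(\Delta_t/y)\,(F_t-H_t+O(\ell_t))$;

(b) $\mathbb E_t\partial G_t=\Xi_t+O(\Delta_tU_t\Psi_t/y)$;

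(c) *$|\partial G_t|\le2\eta N$ and $\mathbb E_t(\partial G_t)^2\le C(\Delta_t/y)(y^a+(D_t+1)\ell_t)$;*

(d) *for $y=1$, $\;\Xi_t\ge c\Delta_t(\log^+w_t^{(2)}-C)$.*

*Proof.* Let $d_k=\eta s_t(k)$. Conditionally on $\mathcal F_t$, this is a sum of $N$ independent copies of $\eta V(\mathbf 1\{x=k\}-q_k)$, where $x\sim Q_t$ and $V$ indicates acceptance. Therefore
$$|d_k|\le\eta N,\qquad\mathbb E_td_k=\eta rNq_kU_t,\qquad\mathbb E_t|d_k|\le2\eta Nq_k(1-q_k).$$
We will repeatedly use
$$rNq_k=v_k\Delta_t/y,\qquad rNq_k\,\omega(v_k)=(\Delta_t/y)\log(1+v_k).\tag{6}$$
Set $\psi_k(h)=f(\zeta_k+h)-f(\zeta_k)-hf'(\zeta_k)\ge0$ and $\Xi_t=\sum_k\mathbb E_t\psi_k(d_k)$. Then
$$\mathbb E_t\partial F_t=\Xi_t+\sum_kf'(\zeta_k)\mathbb E_td_k,\qquad\mathbb E_t\partial G_t=\Xi_t-\sum_k(1-f'(\zeta_k))\mathbb E_td_k .$$
The first identity gives $\Xi_t\le\mathbb E_t\partial F_t$. The second gives (b), by Lemma 8(c) and (6).

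For $|h|\le\eta N$, Lemma 8(c) and (3) give $|\psi_k'(h)|\le C\omega(v_k)|h|$. Hence
$$|\psi_k(d_k)-\psi_k(\eta n_t(k))|\le C\omega(v_k)\,q_k\,(n_t(k)+q_k).$$
The count $n_t(k)$ is binomial with parameters $N$ and $rq_k$. Also $\psi_k(\eta)=f(\zeta_k)/v_k$ by Lemma 8(a). Thus
$$\mathbb E_t\psi_k(d_k)=rNq_k\psi_k(\eta)+O(\omega(v_k)q_k^2)=\frac{\Delta_t}y\big(f(\zeta_k)+O(q_k\log(1+v_k))\big).$$
We use this for $k\ne m$. There $\log(1+v_k)\le\ell_t$, so the errors sum to $O(\ell_t\Delta_t/y)$.

For $k=m$, concavity gives
$$(1-q_m)\log(1+v_m)\le\log(1+(1-q_m)v_m)\le\log(1+yW_t')\le\ell_t.\tag{7}$$
Therefore $\mathbb E_t\psi_m(d_m)\le C\omega(v_m)\mathbb E_t|d_m|\le C\ell_t\Delta_t/y$. We have shown that
$$\Xi_t=(\Delta_t/y)(F_t-f(\zeta_m)+O(\ell_t)).$$
Lemma 8(b) and $1+w_t(m)\le1+W_t\le(1+w_t(m))(1+W_t')$ give $f(\zeta_m)=H_t+O(\ell_t)$. This proves (a).

Since $0\le f'\le1$, we have $|\partial G_t|\le\sum_k|d_k|\le2\eta N$. Lemma 8(c) also gives $|\partial G_t|\le C\sum_k\omega(v_k)|d_k|$. Consequently
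$$\mathbb E_t(\partial G_t)^2\le C\frac{\Delta_t}y\sum_k(1-q_k)\log(1+v_k).$$
Undiscovered artifacts contribute at most $\Phi_{\mathcal K}(y)$ to the sum. Every other term is at most $\ell_t$, using (7) for $m$. This proves (c).

For (d), let $k\ne m$ have weight $w_t^{(2)}$, so that $q_k\le1/2$. Since $U_t\le1-q_k$,
$$\operatorname{Var}_t(d_k)\ge\eta^2N\big(rq_k(1-q_k)^2-(rq_kU_t)^2\big)\ge\eta^2Nrq_k/8 .$$
If $v_k=w_t^{(2)}$ exceeds a large constant, Lemma 8(c) gives $\psi_k(d_k)\ge c\,\omega(v_k)d_k^2$, and (6) proves (d). Otherwise (d) follows from $\Xi_t\ge0$. ∎

## C A Pathwise Laplace Identity

In this appendix and the next, $O(\cdot)$ may hide an almost surely finite random constant, independent of $R$, $y$ and $t$. The notation $\tilde O(\cdot)$ also hides a fixed power of $\log R$. We write $\sum^R$ for the sum over $t\le\tau(R)$. Let $M^y$ be the martingale with increments $\partial G^y_t-\mathbb E_t\partial G^y_t$ and $M_0^y=0$.

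**Lemma 10 (Error Bounds).** *There is $\epsilon_0\in(0,1)$ such that, almost surely, for all large integers $y$ and all $R\ge y$:*

(a) $\sum^R\Delta_t\ell_t=\tilde O(R)$;

(b) $\max_{t\le\tau(R)}|M_t^y|=\tilde O(y^{a/2}(R/y)^2)$;

(c) *$\sum^R\Delta_tU_t=O(R^{1-\epsilon_0})$ and $\sum^R\Delta_tU_t\Psi_t=\tilde O(R^{1+a-\epsilon_0})$.*

*Proof.* (a) At every scale $y$, Lemmas 8(b) and 6(b) give
$$F_t\le C\Psi_t\le C\Big(\Phi_{\mathcal K}(y)+\sum_xz_t(x)^+\Big)\le C(y+u_t).\tag{8}$$
Apply optional stopping at $\tau(R)+1$ to $F$ at scale $1$. With Lemma 9(d), this gives $\mathbb E\sum^R\Delta_t\log^+w_t^{(2)}\le CR$. Markov's inequality and Borel–Cantelli along $R=2^j$ show that the sum is $O(R\log^2R)$ almost surely. Now use (5) and Lemma 7.

(b) Part (a) and Lemmas 7 and 9(c) give $\langle M^y\rangle_{\tau(R)}=\tilde O(R^{1+a}/y)$. Apply (F).

(c) We first show that $W_t$ is rarely small:
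$$\sum\nolimits^R\Delta_t\mathbf 1\{W_t\le R\}=O(R^{1-\epsilon_0}).\tag{9}$$
For this step use the scale $y=\lceil R^{1-a/8}\rceil$, for which the bound in (b) is $o(y^a)$. Let $\sigma$ be the last $t\le\tau(R)$ with $W_t\le R$. It exists because $W_0=1$. Our martingale bounds hold simultaneously for all $t$, so $\sigma$ need not be a stopping time.

By (5) and Lemma 7,
$$F_\sigma=\tilde O(R^a),\qquad J_\sigma\le\sum_{k\in\mathcal K_\sigma^+}\log\frac R{B(k)}=\tilde O(R^a).$$
Write $J=\bar J+M^J$, where $\bar J$ is the compensator. Since $\langle M^J\rangle\le\eta N\bar J$, fact (F) gives
$$|M^J_t|\le\eta Ny^{-a/2}\bar J_t+2y^{a/2}\log y .$$
At $t=\sigma$ this implies $\bar J_\sigma=\tilde O(R^a)$. As $\bar J$ is nondecreasing, $\max_{t\le\sigma}|M_t^J|=\tilde O(R^ay^{-a/2})=o(y^a)$.

The martingale part of $F$ is $M^y+M^J$. Hence, uniformly for $t\le\sigma$,
$$F_t\ge F_0+\sum_{i<t}\Xi_i-o(y^a).\tag{10}$$
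Since $F_0\ge f(0)\nu(y)$ and $\Xi_i\ge0$, we have $F_t\ge cy^a$ for all $t\le\sigma$. If also $W_t\le R$, then $H_t+\ell_t=O(\log R)$, and Lemma 9(a) gives $\Xi_t\ge cy^{a-1}\Delta_t$. Taking $t=\sigma$ in (10) yields
$$\sum_{t<\sigma}\Delta_t\mathbf 1\{W_t\le R\}=\tilde O(R^ay^{1-a})=\tilde O(R^{1-a(1-a)/8}).$$
Adding $\Delta_\sigma=O(R^{1-a})$ proves (9) with $\epsilon_0=a(1-a)/9$.

Return to an arbitrary scale $y\le R$. We have $U_t\le\min(1,1/W_t)$, and $\log(1+yW)/W$ decreases in $W$. With (5) and Lemma 7, this gives, for $t\le\tau(R)$,
$$U_t\le\mathbf 1\{W_t\le R\}+R^{-1},\qquad U_t\Psi_t\le\tilde O(R^a)\big(\mathbf 1\{W_t\le R\}+R^{-1}\big).$$
Both claims now follow from (9). ∎

We pass to clock time by writing $G(u)=G_{\tau(u)}$, and likewise for the other processes. Put $X=H-J$.

**Lemma 11 (Laplace Identity).** *On every path, $X(u)\le C(1+u^a)$. Almost surely, for every fixed $A\ge0$, as $y\to\infty$ through the integers,*
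$$G^y(u)=\frac1y\int_u^\infty e^{-(s-u)/y}X(s)\,ds+o(y^a)\quad\text{uniformly for }0\le u\le Ay .$$

*Proof.* Invalid artifacts have $z_t\le0$. By Lemma 6(a), $\sum_{k\in\mathcal K}z_t(k)^+\le J_t+\Phi_{\mathcal K}(\beta u_t)$. Hence $H_t\le\log2+J_t+\Phi_{\mathcal K}(\beta u_t)$, which proves the first claim.

Define $\rho$ by
$$G^y(u)=G^y(0)+\frac1y\int_0^u\big(G^y(s)-X(s)\big)\,ds+\rho(u).\tag{11}$$
The integrand equals $F-H$. By Lemma 9(a,b), $\rho(u)$ consists of the martingale $M^y$, the accumulated drift errors, and one incomplete step.

Let $R=\max(u,y)$ and $t=\tau(u)$. The incomplete step has size at most $\Delta_t(F_t+H_t)/y$. This is $\tilde O(R/y)$, by (5), Lemmas 6(c) and 7, and the inequality $\Delta_t\log(1+yW_t)\le\Delta_t\log(1+y)+rN$. Lemma 10 then gives, uniformly in $u\ge0$,
$$|\rho(u)|=\tilde O\Big(y^{a/2}(R/y)^2+\frac Ry+\frac{R^{1+a-\epsilon_0}}y\Big)\le o(y^a)\,(1+u/y)^3 .$$

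Subtract (11) at $u$ from (11) at $s\ge u$, and integrate against $y^{-1}e^{-(s-u)/y}ds$. Fubini's theorem applies because $F$, $J$ and $H$ grow at most linearly in clock time, by (8) and Lemma 6(b). The two integrals of $G^y$ cancel, leaving the stated identity. ∎

## D Discovery-Cost Proofs

Both proofs use the exact relation
$$rNT=\int_0^{u_T}W(s)\,ds.\tag{12}$$

*Proof of Theorem 2.* Since $G^y(0)\ge f(0)\nu(y)$, Lemma 11 gives
$$\frac1y\int_0^\infty e^{-s/y}X(s)\,ds\ge c_1y^a$$
for large integers $y$, with $c_1>0$ deterministic. Take $y=\lceil\epsilon u\rceil$. Because $X(s)\le C(1+s^a)$, a small deterministic $\epsilon$ makes the contribution of $s>u$ at most $c_1y^a/2$ for large $u$. Since $H\ge\max(X,0)$, it follows that $\int_0^uH\ge cu^{1+a}$.

Jensen's inequality and (12) now give
$$\log\Big(1+\frac{rNT}{u_T}\Big)\ge\frac1{u_T}\int_0^{u_T}H(s)\,ds\ge cu_T^a .$$
By Lemma 7, $\log T\ge cD_T$ for large $T$. If $\Phi_{\mathcal I}(y)=O(y^a)$, Lemmas 6(b) and 7 also give $\log T\le Cu_T^a\le CD_T$. Substitute $T=T_D$ and use $D\le D_{T_D}<D+N$. ∎

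*Proof of Theorem 3.* Here $\nu(y)\sim(by)^a$. We express both $D_T$ and $\log T$ in terms of $u_T$.

**Weights outside the archive.** The increments of $\tilde u$ lie in $[0,\Delta_t/r]$ and have conditional means $\Delta_t(1-U_t)$. Lemma 6(c) gives $\sum_t\Delta_t^2/u_{t+1}^2<\infty$. Martingale convergence, Kronecker's lemma and Lemma 10(c) therefore give $\tilde u_t\sim u_t$.

For $x\notin\mathcal K_{t+1}^+$,
$$\frac{\eta\bar n_t}{W_t}\le\frac1{w_{t+1}(x)}-\frac1{w_t(x)}\le e^{\eta NQ_t(x)}\frac{\eta\bar n_t}{W_t}.$$
The left inequality shows that $w_t(x)\le1/(\eta\tilde u_t)$ outside the archive. There $Q_t(x)=O(\Delta_t/u_t)\to0$ uniformly. Summing both inequalities gives
$$\frac1{w_t(x)}=\frac1{B(x)}+(1+o(1))\,\eta u_t\quad\text{uniformly over }x\notin\mathcal K_t^+.\tag{13}$$
By (2), $J_t=\sum_{x\in\mathcal I}\log(B(x)/w_t(x))$. The function $\Phi_{\mathcal I}$ is concave, nondecreasing and zero at the origin, so (13) implies
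$$J(u)=(1+o(1))\,\Phi_{\mathcal I}(\eta u).\tag{14}$$

**The number of discoveries.** Fix an integer $R$. For $u\le R$ and $t\le\tau(R)$, define
$$\pi_k(u)=\exp\Big(-\int_u^R\frac{ds}{1/B(k)+\eta s}\Big),\qquad P_t=D_t+\sum_{k\in\mathcal K\setminus\mathcal K_t^+}(1-\pi_k(u_t)).$$
Let $h_{t,k}=\int_{u_t}^{u_{t+1}}(1/B(k)+\eta s)^{-1}ds$. For $t<\tau(R)$,
$$\partial P_t=\sum_{k\in\mathcal K\setminus\mathcal K_t^+}\pi_k(u_{t+1})\big(\mathbf 1\{n_t(k)>0\}-(1-e^{-h_{t,k}})\big).$$
The indicator has conditional mean $1-(1-rQ_t(k))^N$. By (13) and $\Delta_t/u_t\to0$, both this mean and $1-e^{-h_{t,k}}$ equal $(1+o(1))h_{t,k}$ as $t\to\infty$, uniformly over undiscovered $k$. Moreover,
$$\sum_{t<\tau(R)}\sum_{k\in\mathcal K}h_{t,k}\le\Phi_{\mathcal K}(\eta R)/\eta=O(R^a).$$
Any fixed number of initial steps contributes $O(1)$. Thus the total drift of $P$ up to $\tau(R)$ is $o(R^a)$. Its martingale part has increments bounded by $N$ and predictable variation $O(R^a)$. By (F), $P_{\tau(R)}=P_0+o(R^a)$.

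Since $u_{\tau(R)}\sim R$, we also have
$$0\le P_{\tau(R)}-D_{\tau(R)}\le\big(\Phi_{\mathcal K}(\eta R)-\Phi_{\mathcal K}(\eta u_{\tau(R)})\big)/\eta=o(R^a).$$
Let $\gamma$ have the gamma distribution with shape $1/\eta$ and scale $1$. Then
$$P_0=\sum_{k\in\mathcal K}\big(1-(1+\eta RB(k))^{-1/\eta}\big)=\mathbb E\sum_{k\in\mathcal K}\big(1-e^{-\eta R\gamma B(k)}\big).$$
The sum $\sum_k(1-e^{-sB(k)})=\int_0^\infty e^{-x}\nu(s/x)\,dx$ is at most $Cs^a$ and is asymptotic to $\Gamma(1-a)(bs)^a$. Dominated convergence gives $P_0\sim g(b\eta R)^a$. Monotonicity extends the resulting estimate for $D_{\tau(R)}$ to real $R$, and so
$$D_T\sim g\,(b\eta u_T)^a.\tag{15}$$

**The size of the normalizer.** Put $\Lambda=b^a\Gamma(a)\mu(a)$. Lemma 8 and dominated convergence give
$$G^y(0)=\mathbb E\int_0^{yY}\nu(s)\frac{ds}s\sim\frac{(by)^a\,\mathbb EY^a}a=\Lambda\,\Gamma(1+a)\,y^a .$$
We use Karamata's Tauberian theorem [15, Theorem 1.7.1] in the following form. If $h\ge0$ and $\int_0^\infty e^{-s/y}h(s)\,ds\sim A\,\Gamma(1+a)y^{1+a}$ with $A>0$, then $\int_0^uh\sim Au^{1+a}/(1+a)$.

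Take $h(s)=C(1+s^a)-X(s)$, with $C>\Lambda$ large enough that $h\ge0$. Lemma 11 at $u=0$ supplies the hypothesis along integers $y$, with $A=C-\Lambda$. Monotonicity of the transform extends it to real $y$. We obtain
$$S(u):=\int_0^uX(s)\,ds\sim\frac{\Lambda u^{1+a}}{1+a}.\tag{16}$$

We also need a pointwise upper bound on $X$. Since $1+W_t\le(2+D_t)(1+w_t(m))$, Lemmas 7 and 8(b) give $X(u)\le G^y(u)+O(\log u)$ for every $y\ge1$. Fix $\epsilon>0$ and take $y=\lceil\epsilon u\rceil$. Lemma 11, integration by parts and (16) give
$$\begin{aligned}G^y(u)&=\frac1y\int_0^\infty e^{-x}\big(S(u+xy)-S(u)\big)\,dx+o(u^a)\\&=\Lambda\int_0^\infty e^{-x}(u+xy)^a\,dx+o(u^a)\;\le\;\Lambda(u+y)^a+o(u^a).\end{aligned}$$
Letting $\epsilon\to0$ shows that
$$\limsup_{u\to\infty}X(u)/u^a\le\Lambda.\tag{17}$$

**The number of iterations.** Write $u=u_T$. Equations (12), (14) and (17), with the monotonicity of $J$, give
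$$\log T\le\sup_{s\le u}H(s)+O(\log u)\le(1+o(1))\big(\Lambda u^a+\Phi_{\mathcal I}(\eta u)\big).$$
For the reverse bound, apply Jensen's inequality on $[(1-\epsilon)u,u]$. Using (14), (16) and the concavity of $\Phi_{\mathcal I}$,
$$\log\Big(1+\frac{rNT}{\epsilon u}\Big)\ge\frac1{\epsilon u}\int_{(1-\epsilon)u}^u(X+J)\ge(1-\epsilon-o(1))\big(\Lambda u^a+\Phi_{\mathcal I}(\eta u)\big).$$
Since $\epsilon\in(0,1)$ is arbitrary,
$$\log T\sim\Lambda u_T^a+\Phi_{\mathcal I}(\eta u_T).$$

Finally, take $T=T_D$. Equation (15) gives $\eta u_T\sim(D/g)^\alpha/b$ and $\Lambda u_T^a\sim\chi D$. As in (14), replacing the argument of $\Phi_{\mathcal I}$ by an asymptotically equal one changes its value by a factor $1+o(1)$. This proves the theorem. ∎
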